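# Stationary States of Nonreversible Markov Chains from Forward Queries Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Known quantum speedups for nonreversible Markov chains use the time-reversed chain or assume approximate reversibility. We determine the cost of doing without both, given only a coherent simulator of one forward step. For every ergodic chain on $n$ states whose mixing time is at most a known $\tau$, we prepare the coherent stationary state, and reflect through it, with $\sqrt n\,\tau^{1/2+\delta}\operatorname{polylog}n$ queries. The error is constant and $\delta>0$ is arbitrary. We also prove that $\Omega(\sqrt{n\tau})$ queries are necessary. The main step is a fast-forwarding theorem for arbitrary chains. If, from every start, a walk is absorbed in expected time at most $t$ and visits at most $r$ distinct states on average, then its endpoint can be sampled with $\sqrt r\,t^{1/2+\delta}\operatorname{polylog}n$ queries. This is also nearly optimal. All bounds count queries, and we do not bound the number of other gates.

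## Main

### 1. Introduction

Szegedy's walk reflects through the coherent stationary state $|\pi\rangle$ of a reversible chain in about $\sqrt\tau$ steps [2,3]. Amplitude amplification from the uniform superposition then prepares $|\pi\rangle$ in about $\sqrt{n\tau}$ steps. Quantum fast-forwarding [4] and sampling from seed sets [5] also rest on reversibility.

Claudon, Piquemal and Monmarché [1] gave two constructions for nonreversible chains. The first costs about $\sqrt{\tau_{\rm rev}\tau}$, where $\tau_{\rm rev}$ is their reversibilization time. It queries the time reversal $P^\star$, which is usually out of reach when $\pi$ is unknown. The second uses only forward transitions and reflects through a surrogate for $|\pi\rangle$. It requires some power $P^j$ to be reversible on $\pi$-average, and it needs the walk operator of that power. Drif [6] developed multistage versions of both constructions and observed that oracles for powers are an additional assumption. Banerjee, Sharma and Soman [7] studied fast-forwarding on a perturbed cycle. These works leave the general case open.

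*What can a quantum computer achieve for an arbitrary chain if it can only simulate single forward steps?*

We answer this question in the query model by:

- sampling the endpoint of a walk of length $t$ that visits $r$ distinct states with about $\sqrt{rt}$ queries;
- preparing $|\pi\rangle$ for every ergodic chain with about $\sqrt{n\tau}$ queries;
- proving that both bounds are optimal, up to logarithms and an arbitrarily small power of the time.

No bound on the degrees is assumed. A walk on $r$ states can use $r^2$ different transitions, and the bound $\sqrt{rt}$ leaves no room to learn them all to the precision that the walk resolves.

Several ingredients come from earlier work. We account for costs with the relative $\gamma_2$ norm of the adversary method [8–10], and we adapt variable-time amplification [11]. Guessing steps and paying for mistakes appears in [12]. Obtaining many uses of an unknown gate from quadratically fewer appears in [13]. We use the abelian property of stacks [14], which was applied to fast classical simulation in [15], and Morris counters [16]. Our state preparation is related to multilevel splitting [17] and recursive amplitude amplification [18]. The first lower bound is a form of index erasure [19], for which we give a direct proof with a codomain of linear size.

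### 2. Technical background

**Markov chains.** Let $P$ be a kernel on a set $\mathbb S$ of $n$ states. If $P$ is ergodic, $\pi$ denotes its stationary distribution and $|\pi\rangle=\sum_x\sqrt{\pi(x)}|x\rangle$. The mixing time is the first time at which the walk is within total variation distance $1/4$ of $\pi$ from every start. If it is at most $\tau$, the distance at time $k\tau$ is at most $2^{-k}$ [20]. The *range* of a path is the number of distinct states that it visits.

**Forward access.** A query is a possibly controlled use of a unitary $O$, or of its inverse, where
$$
O|x\rangle|0\rangle=|x\rangle\sum_y\sqrt{P(x,y)}\,|y\rangle|g_{xy}\rangle .
$$
The unit vectors $|g_{xy}\rangle$ are arbitrary. Any classical simulator, run reversibly, provides such an oracle, and so does the arithmetic oracle of [1]. Our lower bounds hold even when the last register is absent.

### 3. Fast-forwarding a walk that revisits its states

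**Theorem 1.** Fix $\delta>0$. Let $P$ be a kernel on $n$ states, some of them absorbing. Suppose that known numbers $r$ and $t$ bound the expected range and the expected absorption time from every start. Then the absorption state of the walk from a given start can be sampled, within total variation distance $\epsilon$, with
$$
\sqrt{rt}\;t^{\delta}\,\big(\epsilon^{-1}\log nt\big)^{O_\delta(1)}
$$
queries.

Stopping an ergodic chain at a geometric time of mean $O(\tau/\epsilon)$ gives the following consequence.

**Corollary 1.** Suppose that $P$ has mixing time at most $\tau$, and that $\tau$ steps from any start have expected range at most $r$. Given $r$ and $\tau$, one can sample from $\pi$ within distance $\epsilon$ with $\sqrt{r\tau}\,\tau^\delta(\epsilon^{-1}\log n\tau)^{O_\delta(1)}$ queries.

In the bottleneck example of [1], for instance, $r=O(N)$ while $\tau=\Omega(N^3)$.

The proof has two parts. First, suppose that the likely transitions of each state have been estimated. We draw steps to previously visited states from the estimates, query the oracle for the other steps, and remove the bias by rejection. The rejection test is cheap because it depends on the path essentially through its visit counts, which reveal little about any single step.

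Second, we apply this construction to the chain observed on sparser and sparser random sets of states. Each application then needs only local estimates. A separate scouting process finds the states for which estimates are worth computing.

### 4. The coherent stationary state

**Theorem 2.** Fix $\delta>0$. Given $n,\tau,\epsilon$, there is a circuit with
$$
\sqrt{n\tau}\;\tau^{\delta}\,\big(\epsilon^{-1}\log n\tau\big)^{O_\delta(1)}
$$
queries that prepares $|\pi\rangle|0\rangle$ within norm $\epsilon$, for every ergodic $P$ on $n$ states with mixing time at most $\tau$. The same bound holds for implementing $2|\pi\rangle\langle\pi|-1$ within error $\epsilon$.

The reflection follows by conjugating the reflection through $|0\rangle$. Errors of reflections are measured in operator norm, with ancillas that start in $|0\rangle$ and should return to it.

To prove Theorem 2, we record the last visit of the walk to each member of a nested family of random sets. These visits form a layered Markov chain. Layer $j$ has about $n2^{-j}$ states, and fast-forwarding samples a transition out of it at cost about $\sqrt{2^j\tau}$. Erasing the history multiplies this cost by the square root of the width. Every layer therefore contributes about $\sqrt{n\tau}$.

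### 5. Optimality

**Theorem 3.** Let $n$, $\tau$ and $r\le t$ exceed an absolute constant.

1. Implementing $2|\pi\rangle\langle\pi|-1$ within error $1/20$, for all ergodic chains with at most $n$ states and mixing time at most $\tau$, requires $\Omega(\sqrt{n\tau})$ queries.
2. The task of Theorem 1 with $\epsilon=1/3$ requires $\Omega(\sqrt{rt})$ quantum queries, and $\Omega(t)$ classical samples of transitions.

The first bound applies at constant mixing time. A constant power $P^j$ is then almost mixed, and its walk operator gives the reflection. Building that operator from single steps can thus require $\Omega(\sqrt n)$ queries.

### 6. Discussion

**Summary.** The $\sqrt{n\tau}$ bound for preparing the stationary state of a reversible chain extends, up to the stated overheads, to all ergodic chains. It needs no time reversal, no knowledge of $\pi$ and no warm start. The price of lacking $P^\star$ is that a single reflection becomes, in the worst case, as expensive as the whole preparation. Classical samples can be cheaper, since their cost is governed by the range of the walk.

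**Research directions.** Our circuits contain input-independent unitaries whose gate complexity we do not control. An efficient implementation is open, as is the removal of the factor $\tau^\delta$. We have not optimized the polynomial dependence on $1/\epsilon$.

## Methods

### Conventions

Fix $\delta$. Let $t\ge2$ bound the expected absorption time, and put $L=\lceil\log^2(nt/\epsilon)\rceil$, enlarged to a sufficiently large constant if necessary. A quantity is *negligible* if it is $e^{-\Omega(L)}$, and *w.h.p.* means except with negligible probability.

The symbol $\Lambda$ denotes a factor $(L2^{\sqrt{\log t}})^{O(1)}$ that may change between occurrences. Constants in $\Lambda$ and in "negligible" may depend on $\delta$. The exponents in $b^{O(1)}$, $B^{O(1)}$ and $H^{O(1)}$ below are absolute.

The recursion has depth bounded in terms of $\delta$. Its auxiliary chains have $(nt)^{O(1)}$ states and are w.h.p. absorbed within $(tL)^{O(1)}$ steps. Each simulation routine is aborted at a cost $(tL)^{O(1)}$. Negligible events can therefore be ignored in laws and in moments, and "sample" means up to negligible error.

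We often use the following fact. If $V$ contains each state independently with probability $1/w$, then w.h.p. over $V$:

> **(F)** From every start, the walk w.h.p. has range at most $2Lw$ up to its first step into $V$.

Indeed, $Lw$ given states avoid $V$ with probability at most $e^{-L}$. Markov's inequality and a union bound over starts give (F).

### A calculus of query costs

Replace the oracle by its controlled Hermitian dilation, so that $O=O^\dagger=O^{-1}$. We may let $O$ range over a finite set. Our bounds do not depend on that set, so a sufficiently fine net of admissible oracles gives the general case.

For a family of matrices $X=(X_O)$, write $\|X\|=\max_O\|X_O\|$. Its *cost* $\|X\|_*$ is the infimum of $\|A\|\|B\|$ over factorizations
$$
X_O-X_{O'}=A_O^\dagger\big((O-O')\otimes I\big)B_{O'}\qquad\text{for all }O,O'.
$$
This is a seminorm [9]. It vanishes on constant families, is at most $1$ on $O$, and is unchanged by adjoints and by tensoring with $I$. The cost of a direct sum is the maximum of the costs. Writing $XY-X'Y'=X(Y-Y')+(X-X')Y'$ gives
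$$
\|XY\|_*\le\|X\|\|Y\|_*+\|X\|_*\|Y\|.\tag{1}
$$
For Hermitian $X$, Duhamel's formula gives $\|e^{isX}\|_*\le|s|\|X\|_*$. Hence, if $f'(x)=\int e^{isx}d\nu(s)$ and $\nu$ has total variation $|\nu|$,
$$
\|f(X)\|_*\le|\nu|\,\|X\|_*.\tag{2}
$$

For a vector family $v$, apply (2) to $v\langle\emptyset|+|\emptyset\rangle v^\dagger$, where $|\emptyset\rangle$ is an extra basis vector. For odd $f$ and $a>0$, it follows that the map
$$
v\mapsto a f(\|v\|/a)\,v/\|v\|,\tag{3}
$$
applied at each input separately, multiplies the cost by at most $|\nu|$.

Fix an odd $f$ with $f(x)=x$ on $[-1,1]$, $|f|\le2$, and $f'$ smooth and compactly supported. We then call (3) *clipping at $a$*. Clipping multiplies the cost by $O(1)$, bounds the norm by $2a$ on every input, and leaves vectors of norm at most $a$ unchanged.

A *gate* is a family of unitaries with a declared bound on its cost. A vector family $v$ gives the gate $\exp[\frac\pi2(v\langle\emptyset|-|\emptyset\rangle v^\dagger)]$ of cost $O(\|v\|_*)$. It prepares $v_O$ whenever $v_O$ is a unit vector.

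The next lemma is the adversary upper bound [8–10]. We recall its proof.

**Lemma 1.** A family $\Psi$ of unit vectors of cost $c$ can be prepared within norm $\epsilon$ with $O(1+c/\epsilon^2)$ queries.

**Proof.** Up to an arbitrarily small change of $c$, we have $1-\langle\Psi_O,\Psi_{O'}\rangle=\langle a_O,(O-O')b_{O'}\rangle$ with $\|a\|,\|b\|\le\sqrt c$. Put $w_O=\frac12[(Oa_O+b_O)\oplus(a_O-Ob_O)]$. Then $\|w\|^2\le c$, and Hermitian symmetry gives
$$
1+\langle Ow_O,O'w_{O'}\rangle=\langle\Psi_O,\Psi_{O'}\rangle+\langle w_O,w_{O'}\rangle .
$$
So one query followed by a fixed unitary maps $|0\rangle\oplus w_O$ to $\Psi_O\oplus w_O$. Split the initial state into $m$ orthogonal parts of equal norm, and convert them in turn, reusing $w_O/\sqrt m$. Omitting this last vector causes an error of at most $2\sqrt{c/m}$. **End of proof.**

### Procedures of variable cost

A *procedure* applies gates and measurements under classical control. Its cost $\mathsf C$ is the sum of the costs of the gates it applies, and is a random variable. If $\mathsf C\le c$ always, deferring the measurements turns the procedure into a gate of cost $c$. This follows by induction from (1) and the rule for direct sums.

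We use two standard routines for an event of probability $p$ in the state prepared by a gate.

- Amplitude estimation determines $\sqrt p$ within $1/m$, w.h.p., with $O(mL)$ uses of the gate [21].
- Given $p_0\le p$, fixed-point amplification prepares the conditional state with $O(L/\sqrt{p_0})$ uses [22].

**Lemma 2.** Consider a procedure with $c^2=1+\mathbb E\mathsf C^2$, where $c$ is unknown.

1. Given $g\ge1$, at cost $\Lambda c\sqrt g$ one can w.h.p. find a gate of cost at most $\Lambda c$ that prepares the state of the procedure suspended at a certain budget. The probability that this run is unfinished is at most $1/g$.
2. For an event of unknown probability $p\ge(tL)^{-O(1)}$, the output conditioned on that event can be sampled with second moment of the cost at most $\Lambda c^2/p$.

**Proof.** Put $Z=2^{\sqrt{\log t}}$. Stage $k$ ends before the first gate that would raise the cost above $Z^k$. Let $\phi_k$ be the unfinished component after this stage, so that $p_k=\|\phi_k\|^2\le c^2Z^{-2k}$ on the actual input.

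Suppose we know $a\ge1$ with $p_k\le a^2Z^{-2k}$ for all $k<m$. Clip $\phi_k$ at $aZ^{-k}$ after each of these stages. Nothing changes on the actual input, and by (1) the costs of the successive components satisfy $\gamma_{k+1}=O(\gamma_k+aZ)$. There are $O(\sqrt{\log t}+\log L)$ stages, so the state after stage $m$ has cost at most $\Lambda a$.

Starting from $m=0$ and $a=1$, use this gate to find $\bar p_m$ with $p_m\le\bar p_m\le2p_m+1/(2g)$. Stop if $\bar p_m\le1/g$. Otherwise $\bar p_m\le4p_m$, and we continue with $a$ replaced by $\max(a,Z^m\sqrt{\bar p_m})\le2c$. This proves part 1.

For part 2, apply part 1 with $g=1,2,4,\dots$ until amplitude estimation certifies that "unfinished or in the event" has probability at least $4/g$. This happens by $g=O(1/p)$. Amplify that component, finish the run, and repeat if the event fails. Each trial succeeds with probability at least $3/4$. The cost of finishing has second moment at most $c^2/p$. **End of proof.**

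### Skipping revisits

Let $K$ be an absorbing kernel. Each row $K(u,\cdot)$ is sampled by a procedure with $c_u^2=1+\mathbb E\mathsf C^2$. Let $G_u$ be the expected number of departures from $u$ when starting at $u$, and set
$$
\Theta(x)=\sum_u\mathbb P_x(\text{visit }u)\,G_u\,c_u^2 .
$$
Fix a set $U$ of transient states and an integer $b\ge L^2$. Assume that, from every start, the range plus the number of departures from states outside $U$ is w.h.p. at most $b$.

**Proposition 1.** The absorption state from any start $x$ can be sampled in either of two ways:

1. with $\mathbb E\mathsf C^2\le b^{O(1)}\Lambda\Theta(x)$;
2. with $\mathbb E\mathsf C^2\le b\Lambda\Theta(x)$, after one preparation that has classical output and expected cost $b^{O(1)}\Lambda\sum_{u\in U}\sqrt{\Theta(u)}$.

We first treat a capped walk. Give each $u\in U$ an integer cap $0\le g_u\le bG_u$. The capped walk stops when it is absorbed, or when it stands at some $u\in U$ from which it has already departed $g_u$ times. Let $N_u$ count its departures from $u$.

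**Lemma 3.** Each row $u\in U$ can be prepared at cost $b^{O(1)}\Lambda c_u\sqrt{g_u}$. Afterwards, the endpoint and the counts $(N_u)$ of the capped walk from $x$ can be sampled with $\mathbb E\mathsf C^2\le b\Lambda\Theta(x)$.

**Proof.**

*Preparing a row.* Rows with $g_u=0$ need nothing. Otherwise put $\nu=1/(b^3g_u)$. Lemma 2 gives a gate of known cost $\bar c_u\le\Lambda c_u$ whose run is unfinished with probability at most $\nu$. With an independent probability $\nu$, also declare the run unfinished. Let $p_{uv}$ be the probability of finishing with outcome $v$.

The walk from $u$ uses the transition to $v$ with probability at least $K(u,v)/(K(u,v)+1/G_u)$. The range assumption therefore gives
$$
\sum_v\min(1,g_up_{uv})\le3b^2 .
$$
So at most $3b^5$ outcomes have $p_{uv}\ge\nu$, and the other finished outcomes have total probability at most $3b^5\nu$. By sampling $b^{O(1)}$ times conditionally on an unlisted finished outcome, we w.h.p. list all outcomes of the first kind.

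By amplitude estimation, select *heavy* outcomes that include all those with $p_{uv}\ge2\nu$ and none with $p_{uv}<\nu$. Merge everything else, including unfinished runs, into one outcome $\bot$. Finally, estimate a probability vector $\hat p_u$ on this alphabet such that
$$
z_{uv}=(p_{uv}-\hat p_{uv})\sqrt{g_u/\hat p_{uv}}\quad\text{satisfies}\quad|z_{uv}|\le\eta .
$$
Here $\eta=b^{-O(1)}$ is chosen below. All of this has the claimed cost.

*The proposal.* Call a step *unmarked* if it leaves a state of $U$ through a heavy outcome that the path has already visited. All other steps are *marked*. At $u\in U$, let $M$ be the current set of marked outcomes.

Choose each unmarked $v$ with probability $\hat p_{uv}$, without a query. With the remaining probability $\hat p_u(M)$, sample the true row conditioned on $M$ by amplification, and finish the run if needed. Outside $U$, run the true procedure.

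We compare three laws on paths:

- the true law $\mathbb P$;
- the law $\mathbb Q$ of the proposal;
- the reference law $\hat{\mathbb P}$, which uses $\hat p$ at every step from $U$, with the true conditional destination after $\bot$ and the true rows outside $U$.

Let $N_{uv}$ count the outcomes $v$ at $u$. A path is *regular* if it has range at most $b$, has at most $3b$ marked steps, and all its prefixes satisfy
$$
|N_{uv}-N_u\hat p_{uv}|\le b^3\sqrt{g_u\hat p_{uv}} .
$$
Under $\mathbb P$, the last condition holds w.h.p. by Bernstein's inequality. Steps through $\bot$ to visited states have total intensity at most $b(2b+2)/b^3\le1$, so w.h.p. there are at most $L$ of them. Paths are therefore w.h.p. regular. We cut all paths at the first violation and reject irregular proposals.

For a regular path, let $\xi$ consist of its endpoint, its counts $(N_u)$, and the multiset of its steps that do not use a heavy outcome. All irregular paths receive one further value of $\xi$. For regular $\xi$, the conditional law $\hat{\mathbb P}(\cdot\mid\xi)$ is computable without queries, because the unknown factors are common to all paths with that $\xi$.

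The densities of $\mathbb P$ and $\mathbb Q$ with respect to $\hat{\mathbb P}$ are
$$
\ell_1=\prod_{u,v}\Big(\frac{p_{uv}}{\hat p_{uv}}\Big)^{N_{uv}}e^{-N_u(p_{uv}-\hat p_{uv})},
\qquad
\ell_2=\prod_{\substack{\text{marked steps}\\ \text{from }U}}\frac{p_{uv}}{\hat p_{uv}}\,\frac{\hat p_u(M)}{p_u(M)} .
$$
The exponential factors multiply to $1$. They are included so that we can treat the $z_{uv}$ as independent complex variables. For regular paths, expanding the logarithms gives
$$
|\log\ell_1|+|\log\ell_2|\le b^{O(1)}\max|z_{uv}|
$$
on a polydisc of radius $b^{-O(1)}$.

For small $\eta$, the three laws thus agree within constant factors up to the first violation. Moreover
$$
R_\xi=\frac{\mathbb P(\xi)}{\mathbb Q(\xi)}=\frac{\hat{\mathbb E}[\ell_1\mid\xi]}{\hat{\mathbb E}[\ell_2\mid\xi]}
$$
is analytic in $d=b^{O(1)}$ variables, with $|R_\xi-1|\le1/2$ on a polydisc of radius $\eta_0=b^{-O(1)}$. We accept $\xi$ with probability $R_\xi/2$. This gives the true law after a geometric number of proposals of bounded mean.

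A marked step from $U$ costs $\Lambda c_u/\sqrt{\hat p_u(M)}$, plus the cost of finishing, and occurs with conditional probability $\hat p_u(M)$. The expected sum of the squared costs of all marked steps is therefore at most $\Lambda\Theta(x)$. There are $O(b)$ such steps, so a proposal has $\mathbb E\mathsf C^2\le b\Lambda\Theta(x)$.

*The acceptance gate.* By (2), a rotation that accepts with probability $R_\xi/2$ costs $O(\|\tilde R\|_*)$, for any real family $\tilde R$ that equals $R_\xi$ on the actual input. We build $\tilde R$ from the Taylor series.

Clip the component of the row state with outcome $v$ at $2\sqrt{\hat p_{uv}}$. By (1), this represents $z_{uv}$ at cost $O(\bar c_u\sqrt{g_u})$. Clip the result at $\eta$. By Cauchy's estimates and (1), the terms of degree at least two then have total cost
$$
O\Big(\max_{u:N_u>0}\bar c_u\sqrt{g_u}\Big)\sum_{k\ge2}k\,(d/\eta_0)^k(2\eta)^{k-1}.
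$$
Choose $\eta$ so that the sum is at most $1$. Since $g_u\le bG_u$, this cost has second moment at most $b\Lambda\Theta(x)$.

For $i\le N_u$, define
$$
\rho_{u,i}(v)=\hat p_{uv}^{-1}\,\hat{\mathbb P}(\text{departure }i\text{ from }u\text{ is unmarked with outcome }v\mid\xi).
$$
The linear term of $R_\xi$ is $\sum_{u,v}s_u(v)(p_{uv}-\hat p_{uv})$, where
$$
s_u(v)=\sum_{i\le N_u}\big(\rho_{u,i}(v)-1\big)+\hat{\mathbb E}\Big[\sum_{\substack{\text{marked steps}\\ \text{from }u}}\frac{\mathbf 1_M(v)}{\hat p_u(M)}\;\Big|\;\xi\Big].\tag{4}
$$

Write $\|s\|_u^2=\sum_v\hat p_{uv}s(v)^2$. Group the outcomes by the dyadic size of $\max(1,|s_u|)$, and clip the component of each group $A$ at $2\sqrt{\hat p_u(A)}$. By (1), a row with $N_u>0$ then contributes a cost of at most $\Lambda\bar c_u(1+\|s_u\|_u)$.

The second term of (4) has norm at most $\hat{\mathbb E}[\sum\hat p_u(M)^{-1/2}\mid\xi]$. By Jensen's inequality it is bounded as the proposal was. The additive $1$ is handled by Cauchy–Schwarz over at most $b$ rows. For the first term, group the rows by the dyadic size of $\bar c_u$ and apply Lemma 4 below to each group. Every contribution has second moment at most $b\Lambda\Theta(x)$. **End of proof.**

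### Visit counts reveal little about single steps

**Lemma 4.** For $W\subseteq U$, put $N_W=\sum_{u\in W}N_u$. Then, up to a negligible term,
$$
\hat{\mathbb E}\Big[\Big(\sum_{u\in W}\sum_{i\le N_u}\|\rho_{u,i}-1\|_u\Big)^2;\ \text{regular}\Big]\le b\Lambda\,\hat{\mathbb E}N_W .
$$

**Proof.** Realize $\hat{\mathbb P}$ with a stack of independent cards at each state. Card $e=(u,i)$ prescribes departure $i$ from $u$ and has outcome $X_e$.

Given a regular $\xi$, let $\bar\rho_e\ge\rho_e$ be the conditional density of $X_e$ with respect to $\hat p_u$, and let $D_e$ be its relative entropy. Relative entropy with respect to a product measure is superadditive, and there are at most $e^{O(bL)}$ regular values of $\xi$. So w.h.p.
$$
\sum_eD_e\le\log\frac1{\hat{\mathbb P}(\xi)}=O(bL).\tag{5}
$$

*Small densities.* We have $(\min(y,2)-1)^2=O(y\log y-y+1)$. For a used card, this gives
$$
\|\min(\rho_e,2)-1\|_u^2=O\big(D_e+\hat{\mathbb P}(e\text{ is marked}\mid\xi)\big).
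$$
By (5) and Cauchy–Schwarz, these norms sum to $O(\sqrt{bLN_W})$.

*Large densities.* It remains to bound $(\rho_e-2)_+$. Fix dyadic $\lambda\ge2$ and $\theta\le1$. Let $A_e(\xi)=\{v:\lambda\le\rho_e(v)<2\lambda\}$ if this set has $\hat p_u$-mass in $(\theta/2,\theta]$, and let it be empty otherwise. Only $\Lambda$ pairs $(\lambda,\theta)$ occur.

Let $Y$ count the unmarked cards used at $W$ with $X_e\in A_e(\xi)$, with $Y=0$ on irregular paths. Then
$$
\sum_e\|\rho_e\mathbf 1_{A_e}\|_u\le3\theta^{-1/2}\,\hat{\mathbb E}[Y\mid\xi].\tag{6}
$$
Since $y=O(y\log y-y+1)$ for $y\ge2$, (5) gives $\hat{\mathbb E}[Y\mid\xi]=O(bL)$. This settles the case $\theta N_W\ge b$. For the other case we prove
$$
\hat{\mathbb E}Y\le b\theta\,\hat{\mathbb E}N_W,
\qquad
Y\le\Lambda\big(1+\sqrt{b\theta N_W}\big)\quad\text{w.h.p. when }\theta N_W\le b.\tag{7}
$$
These bounds give $\hat{\mathbb E}[Y^2;\theta N_W\le b]\le\Lambda b\theta\,\hat{\mathbb E}N_W$. Together with (6) and Jensen's inequality, this proves the lemma.

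The first bound in (7) holds because a counted step goes to one of at most $b$ visited states, through an outcome of probability at most $\theta$.

For the second bound we use the abelian property [14]. Suppose that chips move one at a time, each move consuming the top card at the state of the chip. If one sequence of moves removes all the chips, then every sequence uses a subset of its cards, and every sequence that removes all the chips uses exactly the same cards.

Fix a dyadic $T$ with $\theta T\le2b$. Suppose that $N_W\le T$ and that $Y$ counts a set $E$ of $k$ cards. Replace these cards by the instruction "remove the chip". Place the same instruction after the last used card at the endpoint. The path now splits into $k+1$ chip trajectories. One starts at $x$, and the others start at the outcomes of the cards in $E$.

A decoder can reconstruct $E$ and $\xi$ without reading those outcomes. It runs the chip from $x$ and lists the states it sees. Whenever no chip is active, it moves to the next listed state, is told how many extra chips start there, and runs them. It is also told which of its moves are removals.

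All chips are eventually released. Otherwise, consider the first unreleased one in the time order of the path. All earlier chips were released, so by the abelian property the decoder saw every state that their trajectories visit. The step that created the missing chip was unmarked. Its start is therefore among these states, a contradiction.

The decoder thus uses exactly the cards of the path and recovers $\xi$. The number of possible messages to it is at most
$$
(tL)^{O(1)}\binom{T+1}{k}\binom{b+k}{k}.
$$
The three factors specify the removal at the endpoint, the other removals, and the numbers of extra chips.

For a fixed message, the decoder never reads the $k$ cards that it selects. Their outcomes remain independent with their original laws. All of them lie in the sets $A_e(\xi)$ with probability at most $\theta^k$. Hence
$$
\hat{\mathbb P}(Y\ge k,\ N_W\le T)\le(tL)^{O(1)}\Big(\frac{e^2(T+1)(b+k)\theta}{k^2}\Big)^k .
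$$
This is negligible when $k$ is a sufficiently large constant multiple of $L+\sqrt{b\theta T}$. A union bound over $T$ proves (7). **End of proof.**

**Proof of Proposition 1.** For part 1, start with all caps equal to zero and apply Lemma 3 repeatedly. When a run stops at the cap of $u$, replace $g_u$ by $\max(1,2g_u)$, prepare that row again, and continue from $u$.

The number of visits to $u$ has a geometric tail of scale $G_u$, so w.h.p. $g_u\le2LG_u\le bG_u$. There are $O(bL)$ runs, and only visited rows are prepared. Cauchy–Schwarz gives the stated bound. This procedure also returns the total counts.

For part 2, run part 1 from each $u\in U$ a total of $L$ times. Let $g_u$ be $L$ times the largest observed number of departures from $u$. Then w.h.p. $LG_u/2\le g_u\le L^2G_u$. Prepare the rows with these caps. W.h.p. no cap is reached, so Lemma 3 samples the absorption state. **End of proof.**

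### Induction on the range

Say that $\mathcal H(R,\kappa)$ holds if the following is true for every $r\le R$. For any chain under our conventions whose steps cost one query, and whose range is w.h.p. at most $r$ from every start, the absorption state can be sampled with
$$
\mathbb E\mathsf C^2\le\kappa^2\,r\;\mathbb E_x[\text{absorption time}].
$$

**Proposition 2.** $\mathcal H(\infty,\kappa)$ holds with $\kappa=t^\delta L^{O_\delta(1)}$.

**Proof.** Fix an integer $a\ge3$, and put $B=\lceil\max(t^{1/a^2},L^3)\rceil$ and $H=B^a$. Part 1 of Proposition 1, with $U$ the set of all transient states, gives $\mathcal H(H,H^{O(1)}\Lambda)$. We show that, for $R,\kappa\ge H$,
$$
\mathcal H(R,\kappa)\ \Longrightarrow\ \mathcal H(HR,\ B^{O(1)}\Lambda\kappa).\tag{8}
$$
Ranges are w.h.p. $O(tL)$, so $a+1$ applications suffice. They give $\kappa=B^{O(a)}\Lambda=t^{O(1/a)}\Lambda$, and we choose $a$ large.

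To prove (8), we may assume that $R=B^p$ and $\kappa^2=B^s$ for integers $p$ and $s$. Let $R<r\le HR$. For now, assume that a known $T$ bounds the expected absorption time from every start. Let $q_z$ be the probability that the walk being simulated, called the *true walk*, visits $z$.

The algorithm samples only certain endpoints. In the analysis we couple these with complete paths.

*Step 1: scouting.* Put $I=p-2$. Draw nested random sets $\mathbb S=V_0\supseteq\dots\supseteq V_I$, where $V_i$ has density $B^{-i}$. An *$i$-leg* is a walk from a state of $V_i$ until its next step into $V_i$, or until absorption. Its visits include its start and exclude its end. By (F), its range is at most $2LB^i$.

Each pair $(i,y)$ with $y\in V_i$ has a counter, initially zero.

- The counter $(I,y)$ is fed by the visits of the true walk to $y$.
- For $i<I$, the counter $(i,y)$ is fed by the visits of *trial* $(i+1)$-legs to $y$.
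- Each feeding visit raises a counter of value $k$ by one with probability $2^{-k}$.
- For $i\ge1$, this increase launches $L^2$ batches of independent trial $i$-legs from $y$. Each batch has a geometric size of mean $2^k$.

The true walk pauses at each increase of a counter of level $I$, until all the resulting trial legs are complete. There are w.h.p. at most $\Lambda r/B^I\le\Lambda B^2H$ pauses. Let $S$ be the current set of states whose counter of level $0$ is positive. It is constant between pauses.

Each feeding visit launches $L^2$ legs in expectation, so the trial legs have expected total length at most $\Lambda T$. W.h.p. a counter stays at $k$ for at most $L2^k$ visits. Consequently the number of legs launched by a counter is at all times at least $100$ times its number of feeding visits.

We claim that
$$
\mathbb P(\text{some trial leg visits }z)\le\Lambda q_z.\tag{9}
$$
Let $f(y)$ be the probability that an $i$-leg from $y$ visits $z$. Let $A$ be the sum of $f$ over the feeding visits of level $i$. Trial $i$-legs visit $z$ with probability at most $L^2\,\mathbb E\min(1,A)$.

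The feeding paths are themselves concatenations of $i$-legs. Let $h$ be the probability that they visit $z$. The part of $A$ accumulated up to the first leg that visits $z$ has expectation $h$, so $\mathbb E\min(1,A)\le2h$. Induction over the levels proves (9).

Call a trial leg *silent* if it raises no counter and is not the last of its batch. By $\mathcal H(R,\kappa)$, we can sample a leg up to its first increase. By Lemma 2, part 2, we can skip to the next leg that is not silent. The rest of that leg is sampled directly, one increase at a time.

By Wald's identity, each of these operations has $\mathbb E\mathsf C^2$ at most $\Lambda\kappa^2B^i$ times the expected length that it covers. By (9), averaged over $V_{i-1}$, the expected number of operations on $i$-legs is at most $\Lambda rB^{1-i}$. Scouting therefore has expected cost at most
$$
\Lambda\kappa\sqrt{BrT}.\tag{10}
$$

*Step 2: where the true walk leaves $S$.* We cover the times spent outside $S$ by *bad intervals* whose ranges sum to at most $\Lambda Br$.

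All true $I$-legs are called *good*. To each good $(i+1)$-leg, assign the next $100$ unassigned trial $(i+1)$-legs from the same start. Match each visit of the good leg to a state $z\in V_i$ with an unused visit to $z$ by the trial legs assigned so far.

If this is possible, the true $i$-leg that starts there is good. If not, we record a *miss* at $(i,z)$ and declare the rest of the $(i+1)$-leg bad. The factor $100$ in Step 1 ensures that the assigned legs have already been run. A visit matched at level $0$ is to a state of $S$, so the bad intervals cover the required times.

There is no miss if $z\in V_{i+1}$. Otherwise, any $(i+1)$-leg that reaches $z$ visits it a geometric number of times, with a mean $G$ that does not depend on its start. Reveal each trial leg when it is assigned. Martingale Chernoff bounds give the following w.h.p., for every $m\ge L$. Once $m$ good legs have reached $z$:

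- these legs contribute at most $2mG$ visits to $z$;
- at least $25m$ assigned legs have reached $z$, contributing at least $10mG$ visits.

So each pair $(i,z)$ has at most $L$ misses. The true walk visits at most $\Lambda r/B^i$ states of $V_i$. Each miss creates an interval of range at most $2LB^{i+1}$. This gives the total $\Lambda Br$.

Cut the bad intervals at the pauses. This adds at most $\Lambda r$ to the sum of their ranges. Each resulting piece has range at most $B^{p-1}/2$.

*Step 3: blocks outside $S$.* Put $J=s+p-1$, so that $B^J\ge r$. We divide the true walk into transitions. From a state of $S$, a transition is one step. At a state outside $S$, draw a fresh *rank* $j\le J$ with $\mathbb P(j\ge i)=B^{-i}$ for $i\le J$, and perform a *$j$-block*:

- if $j\le s$, take one step;
- if $j>s$, draw a fresh random set of density $B^{s-j}$ and walk until a step lands in it.

Absorption or a pause also ends a block. By (F) and $\mathcal H(R,\kappa)$, a $j$-block can be sampled with $\mathbb E\mathsf C^2$ at most $\Lambda B^j$ times its expected length.

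Every block starts in a bad piece. Condition on the walk and on the scouting, and consider a piece of range $w$. A block has $B^{j-s}\ge2w$ with probability at least $1/(2wB^{s+1})$. In that case it covers the rest of the piece with probability at least $1/2$. The expected total number of blocks is therefore at most $\Lambda B^{s+2}r$.

Each block has rank $J$ with probability $B^{-J}$, independently of the past. Hence
$$
\mathbb E[\text{number of pauses and }J\text{-blocks}]\le\Lambda B^3r/R.\tag{11}
$$

*Step 4: sampling between pauses.* Give each state a fixed independent rank with the same law, truncated at $J-1$. This rank is used while the state is in $S$. Outside $S$, regard the fresh rank as part of the state. Treat the next pause as absorption.

For a start of rank at most $j$, let $\mathcal S_j$ make one transition and continue until it reaches rank at least $j$ or is absorbed. We construct it with
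$$
\mathbb E\mathsf C^2\le\Lambda B^j\,\mathbb E[\text{length covered}].\tag{12}
$$
The case $j=0$ is one query.

For $\mathcal S_{j+1}$, make one transition and, if necessary, use $\mathcal S_j$ to reach rank at least $j$. Then consider the chain on states of rank $j$ whose rows are sampled by $\mathcal S_j$, with higher ranks absorbing. Let $U$ be the set of states of $S$ with rank $j$.

This chain w.h.p. visits $O(LB)$ states of $U$, by (F), or by $B^J\ge r$ when $j=J-1$. It makes $O(LB)$ other departures, because the other ranks are drawn afresh. Part 2 of Proposition 1 applies with $b=O(LB)$ and gives (12) for $j+1$.

We now bound the preparation cost. A run of this chain covers a path of range at most $w=\Lambda B^{j+1}$. Indeed, outside blocks it visits $O(LB^{j+1})$ states of $S$, and it contains $O(LB^{j+1-i})$ blocks of each rank $i\le j$.

Let $\vartheta(u)$ be the expected time from $u$ until absorption or until the range exceeds $w$. Then $\Theta(u)\le\Lambda B^j\vartheta(u)$. Start such a time interval at the first visit of the true walk to each $u$. A given step lies in at most $w$ of these intervals, so
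$$
\sum_uq_u\vartheta(u)\le wT .
$$
By (9), the independence of the ranks, and Cauchy–Schwarz, the expected preparation cost is at most
$$
B^{O(1)}\Lambda\,B^{-j}\sum_uq_u\sqrt{B^j\vartheta(u)}\le B^{O(1)}\Lambda\sqrt{rT}.
$$
This bound is computed with the final set $S$, which contains all the earlier ones. We repeat the preparation after each pause. Since $H\le\kappa$, the total is at most $B^{O(1)}\Lambda\kappa\sqrt{rT}$.

*Step 5: the total cost.* The true walk advances by calls to $\mathcal S_J$. By (11), (12) and Cauchy–Schwarz, their expected total cost is at most
$$
\Lambda\sqrt{(B^3r/R)\,B^JT}\le B\Lambda\kappa\sqrt{rT}.
$$
Including (10) and the preparations, the expected cost is at most $D=B^{O(1)}\Lambda\kappa\sqrt{rT}$.

To control the second moment, interrupt the algorithm when its cost would exceed $2D$, first completing any call to $\mathcal S_J$ in progress. Restart from the current state with fresh counters and random sets. The Markov property preserves the law of the output.

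Each attempt finishes with probability at least $1/2$. By (12), the second moment of its overshoot is at most $\Lambda B^JT\le D^2$. Thus $\mathbb E\mathsf C^2=O(D^2)$.

Finally, we remove the assumption that $T$ is known. In stage $k=0,1,\dots$, stop the walk with probability $2^{-k}$ after each step, and use $T=2^k$. Stage $k+1$ is reached with probability at most $2^{-k}$ times the expected length of stage $k$. There are w.h.p. $O(L)$ stages. Summing their second moments proves (8). **End of proof.**

**Proof of Theorem 1.** Range and length are subadditive, and their means are bounded from every start. By the strong Markov property, they are w.h.p. $O(Lr)$ and $O(Lt)$. Apply Proposition 2, and abort at $O(\epsilon^{-1/2})$ times its bound on $(\mathbb E\mathsf C^2)^{1/2}$. This changes the law by at most $\epsilon/2$ and gives a gate. Lemma 1 converts its output state into a query algorithm. **End of proof.**

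### From last visits to the coherent state

**Proof of Theorem 2.** Start at a fixed state $x_0$ and kill the walk with probability $1/t$ before each move, where $t=\lceil\tau/\epsilon^2\rceil$. Its final position has a law within distance $2\tau/t\le2\epsilon^2$ of $\pi$.

*The layered chain.* Put $J=\lceil\log_2n\rceil$. Draw nested sets $\mathbb S=V_0\supseteq\dots\supseteq V_J=\{x_0\}$. For $0<j<J$, the set $V_j$ consists of $x_0$ and a random set of density $2^{-j}$. W.h.p. $|V_j|\le n_j:=4Ln2^{-j}$.

Let $Y_j$ be the last state of $V_j$ that the walk visits. After its last visit to $V_j$, the path is a walk from $Y_j$ conditioned to be killed before returning to $V_j$, independently of the earlier path. So $Y_J,\dots,Y_0$ is a Markov chain, and $Y_0$ is the final position.

To sample $Y_{j-1}$ given $Y_j=y$, run from $y$ until killing or return to $V_j$, and keep the last visited state of $V_{j-1}$ as part of the state. This record w.h.p. takes $O(L)$ values, so the augmented range is $O(L^22^j)$.

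If this walk has expected length $T_y$, it ends by killing with probability $T_y/t$. Proposition 2 and part 2 of Lemma 2 therefore sample the required conditional law with $\mathbb E\mathsf C^2\le\Lambda\kappa^22^jt$. Truncation gives gates of cost
$$
c_j=\Lambda\kappa\sqrt{2^jt}/\epsilon ,
$$
where an aborted run outputs $x_0$. These gates define a layered chain whose final law $\mu$ is within distance $O(\epsilon^2)$ of $\pi$. Consequently $\||\mu\rangle-|\pi\rangle\|=O(\epsilon)$.

Running all the gates and copying the last state gives
$$
\Psi=\sum_x\sqrt{\mu(x)}\,|x\rangle|\Gamma_x\rangle ,
$$
where $\Gamma_x$ is the normalized state of the histories that end at $x$. It remains to erase $\Gamma_x$.

*Rebuilding a history from its endpoint.* Let $\sigma_a$ be the map (3) for $f(y)=y/\sqrt{1+y^2}$. The derivative $(1+y^2)^{-3/2}$ is a positive mixture of Gaussians and equals $1$ at zero. Hence $|\nu|=1$, and $\sigma_a$ does not increase costs.

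Take a small $\eta>0$ and put $a_j=\sqrt{n_j}/\eta$. For a target $x$ and a dyadic guess $m\in[\eta/(4n_0),4]$ of $\mu(x)$, define vectors $v_j(y)$ recursively. Start from
$$
v_0(y)=\sigma_{a_0}\big(\mathbf 1_{y=x}/\sqrt m\big).
$$
To obtain $v_j(y)$, apply gate $j$ at $y$, tensor the component with outcome $y'$ with $v_{j-1}(y')$, and apply $\sigma_{a_j}$. Write $v^{x,m}=v_J(x_0)$.

Since $\|v_{j-1}\|\le a_{j-1}$ on every input, (1) gives
$$
\|v^{x,m}\|_*\le\sum_jc_ja_{j-1}\le\frac{\Lambda\kappa\sqrt{nt}}{\epsilon\eta}.\tag{13}
$$
The vector $v^{x,m}$ equals $\sqrt{\mu(x)/m}\,\Gamma_x$ with each history damped by a factor in $[0,1]$. Its norm is nonincreasing in $m$, because $f$ is increasing.

Let $\mu_j$ be the law of layer $j$. Call a history *typical* if $\mu_j(y_j)\ge\eta/n_j$ for every $j$. Atypical histories have probability at most $(J+1)\eta$. On a typical history that ends at $x$,
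$$
\mathbb P(Y_0=x\mid Y_j=y_j)\le\mu(x)\,n_j/\eta .
$$
So if $m\ge\mu(x)/4$, each layer damps this history by a factor of at least $1-2\eta$.

Outside a set of $\mu$-mass $(J+1)\sqrt\eta$, the conditional probability of an atypical history given $x$ is at most $\sqrt\eta$. For these $x$, we have $\mu(x)\ge\eta/n_0$ and
$$
v^{x,m}=\sqrt{\mu(x)/m}\,\big(\Gamma_x+O(\eta^{1/4}+J\eta)\big)\qquad\text{for }m\ge\mu(x)/4.\tag{14}
$$

Choose a smooth $\chi\ge0$ supported in $[1/4,1]$ with $\sum_{k\in\mathbb Z}\chi(2^kz)=1$ for $z>0$. Put
$$
E_x=\sum_m\chi\big(\|v^{x,m}\|^2\big)\frac{v^{x,m}}{\|v^{x,m}\|}.
$$
Each summand has the form (3), so $E_x$ obeys (13) with a larger $\Lambda$. Its norm is at most the number of guesses.

For the $x$ covered by (14), the guess in $[\mu(x)/4,\mu(x)/2)$ gives a vector of norm greater than $1$. By monotonicity, all smaller guesses contribute nothing. Hence $E_x=\Gamma_x+O(\eta^{1/4}+J\eta)$.

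*Erasure.* The family
$$
\Phi=\Big(\bigoplus_xE_x^\dagger\Big)\Psi=\sum_x\sqrt{\mu(x)}\,\langle E_x,\Gamma_x\rangle\,|x\rangle
$$
has cost at most $\Lambda\kappa\sqrt{nt}/(\epsilon\eta)$, by (1). For a sufficiently small $\eta=(\epsilon/L)^{O(1)}$, it is within $O(\epsilon)$ of $|\pi\rangle$.

Averaging $\Phi$ over the random sets preserves both bounds. The gate associated with this average prepares a unit vector within $O(\epsilon)$ of $|\pi\rangle$. Lemma 1 and a rescaling of $\epsilon$ finish the proof. **End of proof.**

### Lower bounds

**Proof of Theorem 3.** *Part 1.* Take a state $o$, a first layer of $k=\lfloor(n-1)/2\rfloor$ states $i$, and a second layer of $k$ states $y$. Let $f$ map the first layer to the second. The chain holds with probability $1-\lambda$. Otherwise it moves as follows:

- from $o$ to a uniformly random other state;
- from $i$ to $f(i)$;
- from $y$ to $o$.

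The chain is ergodic. The layer of the walk is a three-state chain, and the walk regenerates at $o$. Its mixing time is therefore $O(1/\lambda)$ for $\lambda\le1/2$, and we take $\lambda=\Theta(1/\tau)$. The stationary distribution is
$$
\pi_f(o)=\frac25,\qquad\pi_f(i)=\frac1{5k},\qquad\pi_f(y)=\frac{1+|f^{-1}(y)|}{5k}.
$$
Implement row $i$ by preparing $|i\rangle$ and rotating it towards $|f(i)\rangle$ by the angle $\arcsin\sqrt\lambda$. Changing $f(i)$ changes only the block of $O_f$ controlled by $i$, by at most $3\sqrt\lambda$ in norm.

Let $f$ and $y$ be uniform and independent. Let $f^{i\to y}$ be $f$ with its value at $i$ replaced by $y$. For a state $\psi(f)$, define
$$
(\mathcal A\psi)(f,y)=\sum_i\big(\psi(f^{i\to y})-\psi(f)\big).
$$
A query replaces $\mathcal A\psi$ by
$$
O_f\mathcal A\psi+\sum_i(O_{f^{i\to y}}-O_f)\,\psi(f^{i\to y}).
$$
The terms of the last sum lie in orthogonal blocks, and each $f^{i\to y}$ is uniform. The sum therefore has root mean square norm at most $3\sqrt\lambda$. After $q$ queries, the average $\bar{\mathcal A}\psi(y)=\mathbb E_f(\mathcal A\psi)(f,y)$ has root mean square norm at most $3q\sqrt\lambda$.

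The functions $\mathbb E[\psi\mid f(i)]-\mathbb E\psi$ are mutually orthogonal projections of $\psi$. By Cauchy–Schwarz, $\bar{\mathcal A}$ has operator norm at most $\sqrt k$.

The exact reflection maps $|o\rangle$ to $2\sqrt{2/5}\,|\pi_f\rangle-|o\rangle$. For this family, coordinate $y$ of $\bar{\mathcal A}\psi(y)$ equals
$$
\frac{2\sqrt{2k}}5\Big(1-\frac1k\Big)\,\mathbb E\big[\sqrt{2+Z}-\sqrt{1+Z}\big],
\qquad Z\sim\operatorname{Bin}(k-1,1/k).
$$
By convexity the expectation is at least $\sqrt3-\sqrt2$, so the coordinate exceeds $0.08\sqrt k$. An error of $1/20$ removes at most $0.05\sqrt k$. Thus $q=\Omega(\sqrt{k/\lambda})=\Omega(\sqrt{n\tau})$.

*Part 2.* Put $k=\lfloor r\rfloor-1$ and $\lambda=k/t$, and take $z\in\{\pm1\}^k$. From $(i-1,\sigma)$, move to $(i,\sigma z_i)$ with probability $\lambda$, and otherwise hold. Layer $k$ is absorbing. The endpoint reveals the parity of $z$.

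We apply the adversary argument of [23], with oracles built from rotations as above. Let $z^i$ be $z$ with entry $i$ flipped. The quantity $\sum_i\mathbb E_z|\langle\psi(z),\psi(z^i)\rangle|$ starts at $k$ and must end below $0.95k$. A query changes it by at most $3\sqrt\lambda$. So $\Omega(k/\sqrt\lambda)=\Omega(\sqrt{rt})$ queries are needed.

A classical algorithm must observe a move in every layer, which takes $\Omega(k/\lambda)=\Omega(t)$ samples. **End of proof.**
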